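# The worst-case price of derandomizing conformal novelty detection in large samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating a split-conformal analysis and averaging the resulting e-values makes outlier discoveries more reproducible, but it can cost power. We determine how much of this cost is unavoidable. Suppose one analysis at false discovery rate (FDR) level $\alpha_0$ finds a fraction $\beta$ of the outliers. We consider symmetric rules that see only the scores from $K$ analyses, control the FDR at level $\alpha\ge\alpha_0$, and have vanishingly small selection variance. The sample sizes grow with $K$ fixed but arbitrary.

For rules that merge the analyses without tracking calibration points across splits, we find the exact worst-case power at every $\beta$ except one explicit threshold. Below that threshold the power is zero. At small levels, positive power requires $\alpha/\alpha_0$ to be about $\log(1/\beta)$, whereas equally weighted e-value averaging needs at least about $1/\beta$. We also find the exact worst-case power, for rare outliers, when calibration points may be tracked. It is positive if and only if $\alpha>\alpha_0$. Both bounds are approached by voting rules with finite-sample FDR control, which are stable for most values of two fixed rounding offsets.

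## 1 Introduction

### 1.1 Background and motivation

The Benjamini–Hochberg (BH) filter applied to split-conformal p-values controls the FDR for any outlier detector (Bates et al., 2023; Marandon et al., 2024). Its discoveries change with the split and with the detector's seed. Bashari, Epstein, Romano and Sesia (2023) reduce this variability by running $K$ analyses, averaging their e-values, and applying the eBH filter of Wang and Ramdas (2022).

They observe that their method loses power when signals are weak, and they leave open whether better tuning can improve it. The loss could come from the tuning, from averaging, or from stability itself. We separate these causes by asking how much power *any* stable aggregation rule can guarantee, given the power of one analysis.

### 1.2 Main contributions

Let
$$\rho=\frac{\alpha_0(1-\alpha)}{\alpha(1-\alpha_0)}\le 1 .$$
In the large-sample setting of Section 2, we prove three results.

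1. **Averaging.** Equally weighted e-value averaging can be powerless when $\beta<\rho$. This holds under any tuning, and also with the closed eBH filter.
2. **Merging.** Among stable symmetric rules that see each split's test scores and sorted calibration scores, the best worst-case power is an explicit function $\Psi_{\rm merge}(\beta)$, for $\beta$ other than a threshold $\beta^*$. It vanishes below $\beta^*$, which for small levels is approximately $Ce^{1-C}$ with $C=\alpha/\alpha_0$.
3. **Linking.** If such rules may also follow calibration points across splits, the best worst-case power for rare outliers is $\beta(1-\rho)/(1-\rho\beta)$.

Thus the level ratio that averaging needs can be reduced from $1/\beta$ to $\log(1/\beta)$, and no further by merging. At $\alpha=\alpha_0$, even linking guarantees nothing.

### 1.3 Related work

E-value derandomization originates with Ren and Barber (2024). Wang (2025) shows that weighted averages are the only admissible ways of merging arbitrary e-values for one hypothesis. That result does not constrain rules that examine all test points jointly.

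Xu et al. (2025) uniformly improve eBH by closure, and our bounds cover their filter. Conditional calibration (Lee and Ren, 2024) and full-conformal detection (Lee, Popov and Ren, 2025) fall outside our scope when they fit additional models to the raw data. The power limits of Mary and Roquain (2022) and Hennhöfer and Preisach (2026) arise from small calibration sets, whereas ours persist with unlimited calibration data.

Selection frequencies are used by Meinshausen and Bühlmann (2010) and Ren, Wei and Candès (2023). Dai et al. (2023) also compare a sum of small inclusion rates with an error budget. Our merging rule combines this idea with maximization over plausible null sets, as in Goeman and Solari (2011). Our linking rule is a simple form of out-of-bag calibration (Kim, Xu and Barber, 2020).

Rounding on a shifted grid is due to Impagliazzo et al. (2022). Papamichalis, Ruane and Papamichalis (2026) apply it to conformal prediction and prove lower bounds for agreement across independent calibration samples. We study repeated analyses of the same data.

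## 2 Relevant technical background

### 2.1 Notation and problem setup

A *model* consists of distributions $P_0,P_1$, a proportion $\pi_1\in(0,1)$, and a learner. The $n$ reference points are i.i.d. from $P_0$. Independently, each of $m$ test points is an outlier from $P_1$ with probability $\pi_1$, and otherwise an inlier from $P_0$. Write $H_0$ and $H_1$ for the test inliers and outliers, and $M=|H_1|$.

An *analysis* chooses $n_{\rm cal}$ reference points uniformly for calibration and trains on the rest. The learner may use fresh randomness. It treats the calibration and test points symmetrically and gives them distinct scores. Given the data, the $K$ analyses are i.i.d.

Analysis $k$ gives the p-values
$$p_j^{(k)}=\frac{1+\#\{\text{calibration scores at least as large as that of test point }j\}}{1+n_{\rm cal}} .$$
Let $R^{(k)}$ be their BH rejection set at level $\alpha_0$. Throughout, $0<\alpha_0\le\alpha<1$ and $0<\beta<1$.

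Limits are taken as $n\to\infty$ with $K$ fixed, where $n_{\rm cal}/n$ converges in $(0,1)$ and $m/n$ converges in $(0,\infty)$. A model has *single-split power at least $\beta$* if, with probability tending to one,
$$\mathbb E\big[\,|R^{(1)}\cap H_1|/M\ \big|\ \text{data}\big]\ge\beta .$$

For a reported set $S$, define
$$\mathrm{FDR}=\mathbb E\frac{|S\cap H_0|}{|S|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|S\cap H_1|}{M\vee 1},\qquad \mathrm{Variance}=\frac1m\sum_{j=1}^m\mathbb E\operatorname{Var}\big(\mathbb I\{j\in S\}\mid\text{data}\big).$$
The last quantity is the expectation of the variability statistic used by Bashari et al.

### 2.2 Review of e-value averaging

Bashari et al. give the e-value $1/\tau_k$ to test points above a data-dependent threshold in analysis $k$, and zero to the others. Here $\tau_k$ is the conformal p-value of that threshold. With equal weights, the averaged e-values satisfy
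$$\bar e_j\le\frac1K\sum_{k=1}^K\varphi_k(p_j^{(k)}),\qquad \varphi_k\ge0\text{ nonincreasing},\quad\int_0^1\varphi_k\le1 . \tag{1}$$
We allow $\varphi_k$ to depend on the data. Hence (1) covers every choice or mixture of their tuning level $\alpha_{\rm bh}$, and every p-to-e calibrator.

The outputs of eBH and of closed eBH both satisfy
$$\frac{|S\cap H|}{|S|\vee1}\le\frac{\alpha}{|H|}\sum_{j\in H}\bar e_j\qquad\text{for every nonempty set }H\text{ of test points}. \tag{2}$$

### 2.3 Aggregators and merging rules

An *aggregator* is a possibly randomized map from the $K$ splits and their scores to a set $S$. It must be symmetric: its law is equivariant under relabeling of the test points and invariant under relabeling of the reference points. This prevents the order of the observations from serving as a hidden seed. An aggregator is *valid* if $\limsup\mathrm{FDR}\le\alpha$ in every model.

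A *merging rule* is an aggregator that uses only the test scores and the sorted calibration scores of each analysis. Examples include the method of Bashari et al. with equal or score-based weights, averaged soft-rank e-values, and every symmetric rule based on the matrix $(p_j^{(k)})$.

## 3 Results

### 3.1 Limits on stable aggregation

Put $q=1-\alpha$ and $\kappa=\alpha_0/(1-\alpha_0)$, so that $\rho=\kappa q/\alpha$. Let $\Lambda$ be the piecewise linear function on $[1,\infty)$ that interpolates $\Lambda(q^{-i})=i$ for $i=0,1,2,\dots$. Define
$$\beta^*=\min\Big\{\frac{q^I}{1-\kappa I}:\ I\in\mathbb Z,\ 0\le I<1/\kappa\Big\}.$$
Set $\Psi_{\rm merge}(\beta)=0$ for $\beta\le\beta^*$. For $\beta>\beta^*$, let $\Psi_{\rm merge}(\beta)$ be the unique solution $a\in[\kappa\beta/\alpha,1]$ of
$$a+\kappa\beta\,\Lambda(1/a)=\beta ,$$
which exists by Lemma S1. Finally, let
$$\Psi_{\rm link}(\beta)=\frac{\beta(1-\rho)}{1-\rho\beta}.$$

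**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) If $\beta\ne\beta^*$, there are a model with single-split power at least $\beta$ and $\pi_1<\varepsilon$, and a number $\sigma>0$, with the following property. For every $K$ and every valid merging rule,*
$$\limsup\mathrm{Variance}\le\sigma\quad\Longrightarrow\quad\limsup\mathrm{Power}\le\Psi_{\rm merge}(\beta)+\varepsilon .$$

*(b) For every $\beta$, the same statement holds for all valid aggregators, with $\Psi_{\rm link}$ in place of $\Psi_{\rm merge}$.*

All proofs are in the Supplementary Material. Neither the model nor $\sigma$ depends on $K$ or on the rule.

In part (a), the outliers form a staircase of groups, with larger groups detected less often. Each step receives slightly fewer votes in total than the inliers do. A merging rule therefore cannot exclude that any one step consists of inliers.

Two obstacles remain. Overlapping calibration sets leak information about which groups are inliers. Also, a rule could extract a reproducible random seed from the data and control the FDR by averaging over that seed. A coupling argument (Lemma S3) removes both possibilities.

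### 3.2 Attaining the limits by voting

Fix $\eta\in(0,\alpha)$ with $1/\eta$ an integer, and put $\alpha'=\alpha-\eta$. Fix two *offsets* $\xi,\zeta\in[0,\eta]$, which are not redrawn between runs.

A calibration or test point receives a vote in analysis $k$ if $R^{(k)}\neq\emptyset$ and its score is at least the smallest score in $R^{(k)}$. Let $u_j$ be its number of votes divided by $K$, and round this to
$$v_j=\eta\max\{0,\lfloor (u_j-\xi)/\eta\rfloor\}\in\mathcal G=\{0,\eta,\dots,1\}.$$
Each rule below scans a list of candidates and reports the first whose statistic satisfies $T\ge\zeta$. If none does, it reports nothing.

**Rule M (merging).** For a set $S$ of test points, let
$$W(S)=\min\Big\{\sum_{j\in S}h_jv_j:\ h\in[0,1]^S,\ \sum_{j\in S}h_j=\alpha'|S|\Big\}.$$
This is the total vote of the least supported $\alpha'$-fraction of $S$. The candidates are the sets $S_\theta$ of test points with $v_j\ge\theta$, for $\theta=\eta,2\eta,\dots,1$ in that order, with
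$$T=\frac1m\Big(W(S_\theta)-\alpha_0\sum_{j=1}^mu_j\Big)-\eta .$$
The rule reports nothing unless $m^{-1/2}+n_{\rm cal}^{-1/2}\le\eta^2$.

**Rule L (linking).** Let $\mathcal C$ be the set of reference points belonging to all $K$ calibration sets. For $U\subseteq\mathcal G$, let $\hat Q(U)$ and $\hat P(U)$ be the fractions of the test set and of $\mathcal C$ whose rounded vote lies in $U$. The candidates are the pairs $(U,g)$ with $g\in\mathcal G$, in a fixed order of nonincreasing $g$, with
$$T=\min\big\{\alpha'\hat Q(U)-\hat P(U)-\eta,\ \ \hat Q(U)-\hat P(U)-g\big\}.$$
A selected candidate reports the test points with $v_j\in U$. The rule reports nothing unless
$$2^{K+3}(n+m+1)^K\exp\big(-\eta^2\min\{m,|\mathcal C|\}/2\big)\le\eta. \tag{3}$$

**Theorem 2.**

*(a) Both rules have $\mathrm{FDR}\le\alpha$ for all sample sizes, all $K$ and all offsets. This only requires the reference points and test inliers to be exchangeable given the outliers.*

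*(b) In every model, the Variance of either rule, averaged over $(\xi,\zeta)\in[0,\eta]^2$, has limit superior at most $C_\eta/\sqrt K$. The constant $C_\eta$ depends only on $\eta$.*

*(c) For each $\varepsilon>0$ there is $\bar\gamma>0$ such that the following holds for each $\gamma>0$, all sufficiently small $\eta$, and then all sufficiently large $K$. In every model with single-split power at least $\beta$ and $\pi_1\ge\gamma$, uniformly over the offsets:*

- *Rule M has $\liminf\mathrm{Power}\ge\Psi_{\rm merge}(\beta)-\varepsilon$;*
- *Rule L has $\liminf\mathrm{Power}\ge\Psi_{\rm link}(\beta)-\varepsilon$, provided $\pi_1\le\bar\gamma$.*

By Markov's inequality, most offsets meet any prescribed variance tolerance once $K$ and $n$ are large. Hence the bounds in Theorem 1 cannot be lowered.

### 3.3 Comparison with e-value averaging

**Theorem 3.** *If $\beta<\rho$, there is a model with single-split power at least $\beta$ in which every procedure satisfying (1) and (2) has*
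$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathrm{Power}=0 .$$

**Remark.** Let $\alpha\to0$ with $\alpha/\alpha_0=C>1$ fixed. Then $\rho\to1/C$, while
$$\beta^*\to\min_{0\le x<C}\frac{e^{-x}}{1-x/C}=Ce^{1-C}.$$
The ratio $C$ needed to guarantee positive power is thus at least $1/\beta$ for averaging. For the best merging rule it is $(1+o(1))\log(1/\beta)$ as $\beta\to0$.

## 4 Numerical illustration

The table evaluates the formulas at $\alpha=0.1$. The two values of $\alpha_0$ are the tuning levels adopted by Bashari et al.

| $\alpha_0$ | $\rho$ | $\beta^*$ | $\beta$ | $\Psi_{\rm merge}(\beta)$ | $\Psi_{\rm link}(\beta)$ |
|---|---|---|---|---|---|
| 0.01 | 0.091 | 0.00084 | 0.05 | 0.034 | 0.046 |
| 0.01 | 0.091 | 0.00084 | 0.50 | 0.463 | 0.476 |
| 0.05 | 0.474 | 0.736 | 0.70 | 0 | 0.551 |
| 0.05 | 0.474 | 0.736 | 0.90 | 0.800 | 0.826 |

In the first row, averaging can lose all power, while Rule M keeps two thirds of it. In the third row, one split at half the target level finds 70% of the outliers. No stable merging rule can then guarantee a positive fraction, but linking guarantees 55%.

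## 5 Discussion

The worst-case loss from derandomization has three sources. One is specific to averaging. Another comes from discarding the identities of calibration points. The last remains for every symmetric rule based on scores.

These conclusions have limitations. The hard models are artificial, and typical losses may be much smaller. The lower bounds do not cover rules that inspect raw features, general growth of $K$ with $n$, or the point $\beta=\beta^*$ for merging rules. Rules M and L establish sharpness but need very large samples. In particular, $\mathcal C$ shrinks exponentially with $K$.

## Supplementary Material

## S1 Mathematical proofs

### S1.1 Preliminaries

Write $B=\kappa\beta$ and $\psi(a)=a+B\Lambda(1/a)$.

**Lemma S1.** *If $\beta<\beta^*$, then $q^I+IB>\beta$ for all integers $I\ge0$. If $\beta>\beta^*$, then $q^I+IB<\beta$ for some $I\ge1$, and $B<\alpha$. If $B\le\alpha$, then $\psi$ is continuous and strictly increasing on $[B/\alpha,1]$, with*
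$$\psi(1)=1,\qquad\psi(B/\alpha)=\min_{I\ge1}(q^I+IB).$$

*Proof.* The inequalities involving $I$ restate the definition of $\beta^*$. The second gives $IB<1-q^I\le I\alpha$.

By concavity, $\Lambda(y)=\min_{i\ge0}\{i+(q^iy-1)q/\alpha\}$, and substitution gives $\psi(B/\alpha)$. For $a\ge B/\alpha$ in $(q^{i+1},q^i)$,
$$\psi'(a)=1-\frac{Bq^{i+1}}{\alpha a^2}\ge1-\frac{q^{i+1}}a>0.\qquad\square$$

**Lemma S2.** *Let*
$$Z_k=\frac1m\sup_{t\in[0,1]}\big(\#\{j\in H_0:p_j^{(k)}\le t\}-|H_0|t\big),\qquad \bar Z=\frac1K\sum_kZ_k .$$
*Then $Z_k\ge 0$, $\mathbb EZ_k\le m^{-1/2}+n_{\rm cal}^{-1/2}$, and*
$$\sum_{j\in H_0}u_j\le\alpha_0\sum_{j=1}^mu_j+m\bar Z. \tag{S1}$$

*Proof.* By exchangeability, we may replace the negated scores of the calibration points and test inliers by i.i.d. uniforms $U_i$. Let $D_{\rm cal}$ and $D_0$ be the Kolmogorov distances of these two samples from the uniform law. Then $p_j^{(k)}\ge U_j-D_{\rm cal}$, so $Z_k\le D_{\rm cal}+|H_0|D_0/m$.

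For a sample of size $N$, the Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(D>x)\le2e^{-2Nx^2}$ (Massart, 1990). This gives $\mathbb ED^2\le1/N$, and hence the bound on $\mathbb EZ_k$.

Every $j\in R^{(k)}$ has $p_j^{(k)}\le\alpha_0|R^{(k)}|/m$. Thus $|R^{(k)}\cap H_0|\le\alpha_0|R^{(k)}|+mZ_k$, and averaging over $k$ gives (S1). $\square$

### S1.2 Proof of Theorem 1

**Step 1: a family of models.** A *design* is a finite set $\mathcal T$ of types, with weights $w_t>0$ and numbers $\mu_t,h_t^*\in[0,1]$, such that
$$\sum_t(1-h^*_t)w_t=1,\qquad\sum_th_t^*w_t\mu_t=B,\qquad\beta':=\sum_t(1-h_t^*)w_t\mu_t>\beta .$$
Call $\sum_th_tw_t\mu_t$ the *cost* of $h\in[0,1]^{\mathcal T}$. For merging rules, let $\mathcal H$ be the set of all $h$ of cost $B$. For general aggregators, let $\mathcal H=\{h^*\}$.

The sample space consists of $\mathcal T$, a background type $b$, *shared cells* $c_1,c_2,\dots$, and *outlier cells* $c_1',c_2',\dots$. For small $\delta,\gamma>0$, define
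$$Q(t)=\gamma w_t,\qquad Q(c_i)=Q(c_i')=\gamma\delta2^{-i},$$
$$P_h(t)=\gamma h_tw_t,\qquad P_h(c_i)=Q(c_i),\qquad P_h(c_i')=0 .$$
Both distributions put their remaining mass on $b$. Set $w_b=Q(b)/\gamma$, $\mu_b=0$ and $h_b=1$.

Model $h$ has inlier law $P_h$ and inlier proportion $\pi_0=Q(b)/P_h(b)\in[Q(b),1)$. Its outlier law is $(Q-\pi_0P_h)/(1-\pi_0)$. Test points therefore have law $Q$ in every model. A test point of type $t\in\mathcal T\cup\{b\}$ is an inlier with probability at least $Q(b)h_t$, and background points are always inliers. In model $h^*$,
$$\gamma\le\pi_1\le\gamma(1+\delta)/Q(b).$$

All models use the same learner. In analysis $k$, each cell $c$ independently receives one of three equally likely *modes*: $\theta_{ck}=0$, $\theta_{ck}=1$, or $\theta_{ck}\sim\mathrm{Unif}[0,1]$. Points are then flagged independently, with probability $\theta_{ck}$ in cell $c$ and $\mu_t$ in type $t$. A point's score is its flag plus an independent $\mathrm{Unif}[0,1]$ variable. For convenience, we draw flags for training points too.

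Model $h^*$ has single-split power at least $\beta$ when $\delta$ and $\gamma$ are small. Up to $o_P(1)$, the flagged fraction is at most $\gamma(B+\delta)$ in the calibration set and at least $\gamma(B+\beta')$ in the test set. Since $B=\alpha_0(B+\beta)$, we have $B+\delta<\alpha_0(B+\beta')$ for small $\delta$. BH then rejects every flagged test point with probability tending to one. The fraction of outliers found is at least $\beta'Q(b)/(1+\delta)-o_P(1)$, and this constant exceeds $\beta$.

**Step 2: a coupling.** A point's *pattern* is the set $z\subseteq[K]$ of analyses that flag it. Let $\mathbf m$ and $\mathbf r$ be the vectors of pattern counts in the test and reference sets. Let $N_k$ be the number of flagged calibration points in analysis $k$.

Call a deterministic sequence of data sets *$h$-typical* if its test frequencies converge to $Q$, its reference frequencies converge to $P_h$, and no reference point lies in an outlier cell. Data from model $h$ are almost surely $h$-typical. By Scheffé's lemma, the frequencies converge in $\ell^1$.

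**Lemma S3.** *Take an $h$-typical and an $h'$-typical sequence, where $h$ and $h'$ have cost $B$. The total variation distance between the two conditional laws of $(\mathbf m,N_1,\dots,N_K)$ tends to zero. If $h=h'$, the same holds for $(\mathbf m,\mathbf r)$.*

*Proof.* Use the same modes in both experiments and condition on them. For nonempty $A\subseteq[K]$, write $A^-=A\setminus\{\min A\}$. Call a cell an *$A$-cell* if its mode is uniform in analysis $\min A$, one on $A^-$, and zero outside $A$. Almost surely, every $A$ has a shared $A$-cell and an outlier $A$-cell. Designate the first of each.

Among $J$ given points of an $A$-cell, the number $Y$ with pattern $A$ is binomial with a uniform parameter $\theta$. It is therefore exactly uniform on $\{0,\dots,J\}$, and $\mathbb E(\theta-Y/J)^2\le1/J$. The other $J-Y$ points have pattern $A^-$. We also use the following elementary fact.

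$(\ast)$ Uniform laws on two integer intervals with lengths of order $n$, whose endpoints differ by $o(n)$, can be coupled to agree with probability $1-o(1)$.

*Matching the $N_k$.* Use the same parameters $\theta$ for all shared cells except the designated $\{k\}$-cells, $k\in[K]$. Draw the splits and the flags of reference points outside those cells. Their contributions to $N_k$ in the two experiments differ by $o_P(n)$, because $h$ and $h'$ have the same cost.

The designated $\{k\}$-cell adds an independent uniform term to $N_k$ and nothing to the other counts. By $(\ast)$, we can make all the $N_k$ agree with probability tending to one. Now draw the designated parameters from their conditional laws given these terms. Each equals $Y/J+o_P(1)$, so they differ by $o_P(1)$ between the experiments.

*Matching $\mathbf r$ instead, when $h=h'$.* Use the same parameters for all undesignated shared cells, and draw the flags of reference points outside the designated cells. The resulting pattern counts differ by $o_P(n)$. With $\mathbf e_z$ denoting unit vectors, the designated $A$-cell adds
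$$J_A\mathbf e_{A^-}+Y_A(\mathbf e_A-\mathbf e_{A^-}).$$
The pairs $\{A,A^-\}$ form a spanning tree on the patterns. Hence the vectors $\mathbf e_A-\mathbf e_{A^-}$ are a basis of the lattice of integer vectors with sum zero.

In this basis, $\mathbf r-n\mathbf e_\emptyset$ has conditionally independent coordinates, each uniform on an integer interval. By $(\ast)$, we can match them all. As before, the designated parameters then differ by $o_P(1)$.

*Matching $\mathbf m$.* In either case, use the same parameters for the undesignated outlier cells. Draw the flags of test points outside the designated outlier cells. Their pattern counts differ by $o_P(n)$. Repeat the lattice argument with the designated outlier cells. These contain no reference points, so the earlier match is preserved.

Dominated convergence removes the conditioning on the modes. $\square$

**Step 3: stable rules select unions of types.** Write $w(U)=\sum_{t\in U}w_t$.

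**Lemma S4.** *Let $\bar a\ge0$. Suppose every $U\subseteq\mathcal T$ with $w(U)>\bar a$ admits $h\in\mathcal H$ such that*
$$\sum_{t\in U}h_tw_t>\alpha\, w(U). \tag{S2}$$
*Then, for suitable $\delta,\gamma,\sigma$, the conclusion of Theorem 1 holds in model $h^*$ with power bound $\bar a+\varepsilon$.*

*Proof.* For $y\in[0,1]^{\mathcal T\cup\{b\}}$, put
$$\Gamma_h(y)=\frac{\sum_th_tw_ty_t}{\sum_tw_ty_t+2\delta}.$$
Differentiation shows that $|\Gamma_h(y)-\Gamma_h(y')|\le\sum_tw_t|y_t-y'_t|/(2\delta)$.

Call $U\subseteq\mathcal T\cup\{b\}$ *forbidden* if $b\in U$ or $w(U)>\bar a$. If $b\in U$, then $\Gamma_{h^*}(\mathbb I_U)\ge Q(b)$. We can therefore choose $\delta$, then $\gamma$, then $\sigma$, so small that every forbidden $U$ admits $h\in\mathcal H$ with
$$Q(b)\Big(\Gamma_h(\mathbb I_U)-\frac{\sigma}{\gamma\delta}\Big)>\alpha. \tag{S3}$$
We also require the conditions of Step 1, $\pi_1<\varepsilon$, and $2\delta+2\sigma/\gamma<\varepsilon$. None of these choices involves $K$.

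Fix $K$ and a valid rule with $\limsup\mathrm{Variance}\le\sigma$ in model $h^*$. Let $O=(\mathbf m,N_1,\dots,N_K)$ for a merging rule, and $O=(\mathbf m,\mathbf r)$ for a general aggregator. Condition on all flags, and for a merging rule also on the splits. By symmetry, a test point with pattern $z$ is then reported with a probability $\chi(z,O)$, where $\chi$ does not depend on $h$.

Given the data, all test points of type $t\in\mathcal T\cup\{b\}$ have the same selection probability. Averaging over these points and applying the law of large numbers, this probability equals
$$\mathbb E\Big[\sum_z\mu_t^{|z|}(1-\mu_t)^{K-|z|}\chi(z,O)\ \Big|\ \text{data}\Big]+o(1).$$
Pass to a subsequence along which Power tends to its limit superior and, for one fixed $h^*$-typical sequence, these probabilities have limits $x_t$. By Lemma S3, they converge almost surely to the same $x_t$ in every model $h\in\mathcal H$.

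The variance bound gives $\gamma\sum_tw_tx_t(1-x_t)\le\sigma$. Let $U=\{t:x_t>1/2\}$, and let $y_t$ be the fraction of type-$t$ test points that are reported. In every model $h\in\mathcal H$,
$$\mathbb E\sum_tw_t|y_t-\mathbb I_U(t)|\longrightarrow\sum_tw_t\min(x_t,1-x_t)\le2\sigma/\gamma .$$
The inlier labels are independent of $S$ given the types. Hence the FDR in model $h$ is at least
$$Q(b)\,\mathbb E\,\Gamma_h(y)-o(1)\ \ge\ Q(b)\Big(\Gamma_h(\mathbb I_U)-\frac\sigma{\gamma\delta}\Big)-o(1).$$
By validity and (S3), $U$ is not forbidden. Since $\pi_1\ge\gamma$ in model $h^*$, the limiting power there is at most
$$\sum_{t\in\mathcal T}w_tx_t+2\delta\le\bar a+2\sigma/\gamma+2\delta<\bar a+\varepsilon.\qquad\square$$

**Step 4: the design for part (a).** If $\beta>\beta^*$, take $a\in(\Psi_{\rm merge}(\beta),1)$ arbitrarily close to $\Psi_{\rm merge}(\beta)$. If $\beta<\beta^*$, take $a=\min(1,B/\alpha)$. In both cases $\psi(a)>\beta$ by Lemma S1. Choose $\lambda<1$ with $\lambda\psi(a)>\beta$.

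Let $L\ge0$ be the least integer with $aq^{-L}\ge1$. Define
$$w_0=a,\quad\mu_0=\lambda,\qquad w_t=\alpha aq^{-t},\quad\mu_t=\lambda B/w_t\quad(1\le t\le L).$$
Then $w_0+\dots+w_t=aq^{-t}$. Also $\mu_t\le1$, because $\alpha a\ge B$ whenever $L\ge1$.

Set $h_t^*=0$ for $t<L$, and $h_L^*=(aq^{-L}-1)/w_L\in[0,1)$. Add one more type $d$, with
$$h_d^*=1,\qquad w_d=\max(B,q^{-2}),\qquad \mu_d=(B-h_L^*w_L\mu_L)/w_d .$$
This is a design, with $\beta'=\lambda\psi(a)$. We verify (S2) for nonempty $U$ in three cases. It suffices to find $h$ of cost at most $B$, since its coordinates can then be raised until the cost equals $B$.

- If $d\in U$, use $h^*$. The other types have total weight at most $1/q$, so $w_d/w(U)\ge1/(2-\alpha)>\alpha$.
- If $d\notin U$ and $t=\max U\ge1$, then $w_t\ge\alpha w(U)$. Taking $h_t=1$ costs $\lambda B<B$. Giving all other coordinates a small positive value makes (S2) strict.
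- If $U=\{0\}$ and $\beta<\beta^*$, take $h_0=\min(1,\alpha/\lambda)>\alpha$. This costs at most $\alpha a\le B$.

Lemma S4 thus applies with $\bar a=a$ if $\beta>\beta^*$, and with $\bar a=0$ if $\beta<\beta^*$.

**Step 5: the design for part (b).** Take $a\in(\Psi_{\rm link}(\beta),1)$ arbitrarily close to $\Psi_{\rm link}(\beta)$. Then $a+\rho\beta(1-a)>\beta$. Choose $\nu>\alpha/q$ so close to $\alpha/q$ that $a+(1-a)B/\nu>\beta$. Use two types:
$$(w_0,\mu_0,h_0^*)=(a,1,0),\qquad(w_1,\mu_1,h_1^*)=\Big(1-a+\nu,\ \frac B\nu,\ \frac{\nu}{1-a+\nu}\Big).$$
This is a design. Every $U$ containing type 1 satisfies (S2) with $h^*$, because $\nu/(1+\nu)>\alpha$. Lemma S4 applies with $\bar a=a$. $\square$

**Remark.** The split can be made the learner's only source of randomness. Append two independent uniform coordinates to each observation. Generate all random numbers from the sum, modulo one, of the first coordinates in the training set. Assign these numbers to the scored points in the order of their second coordinates.

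The seeds of $2K$ analyses are i.i.d. uniform whenever their training indicator vectors are linearly independent. A subspace of dimension $i$ contains at most $2^i$ binary vectors, so independence fails with probability at most $4^K/\binom n{n_{\rm cal}}\to0$. FDR, Power and Variance are determined by the joint law of the labels, splits and scores in two runs. Their limits are therefore unchanged.

### S1.3 Proof of Theorem 2

**Part (a).** For Rule M, Lemma S2 and the sample-size condition give $\mathbb P(\bar Z\ge\eta)\le\eta$. If $\bar Z<\eta$ and a candidate $S$ is selected, then (S1) gives $\sum_{H_0}v_j<W(S)$. By the definition of $W$, the set $S$ contains fewer than $\alpha'|S|$ inliers. Hence $\mathrm{FDR}\le\alpha'+\eta=\alpha$.

For Rule L, condition on the splits and labels. The score vectors in $\mathbb R^K$ of the points in $\mathcal C\cup H_0$ are exchangeable. Condition also on their unordered collection.

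Consider the subsets $D$ of this collection obtained by choosing $K$ thresholds and a set of permitted vote counts. There are at most $2^{K+1}(n+m+1)^K$ of them. Hoeffding's (1963) inequality says that a proportion in a sample of size $N$, drawn without replacement, deviates from its mean by more than $x$ with probability at most $2e^{-2Nx^2}$. Apply it to $\mathcal C$ with $x=\eta/2$, and to $H_0$, if nonempty, with $x=\eta m/(2|H_0|)$. Outside an event whose probability is at most the left side of (3),
$$\Big|\frac{\#\{j\in H_0:v_j\in U\}}m-\frac{|H_0|}m\hat P(U)\Big|\le\eta\qquad\text{for all }U\subseteq\mathcal G. \tag{S4}$$
A selected candidate then makes at most $m(\hat P(U)+\eta)\le\alpha'|S|$ false discoveries. Again $\mathrm{FDR}\le\alpha$.

**Part (b).** Fix the data and let the offsets be independent and uniform. For a test point, let $u_j^\circ$ be its probability of receiving a vote in one analysis. For a reference point, use the same probability conditional on its being a calibration point.

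Define $v^\circ$, $T^\circ$ and $S^\circ$ by replacing $u$ with $u^\circ$, and $\mathcal C$ with the whole reference set. Then $S^\circ$ depends only on the data and offsets. The offset-averaged Variance is therefore at most $\mathbb E|S\triangle S^\circ|/m$.

Let $\Delta$ count the test points with $v_j\ne v_j^\circ$. Since $\mathbb E|u_j-u_j^\circ|\le1/(2\sqrt K)$, averaging over $\xi$ gives $\mathbb E\Delta\le m/(2\eta\sqrt K)$. By linear programming duality,
$$W(S_\theta)=\max_{\lambda\in[0,1]}\sum_{j=1}^m\mathbb I\{v_j\ge\theta\}\big(\alpha'\lambda-(\lambda-v_j)_+\big).$$
Each summand lies in $[(\alpha'-1)\lambda,\alpha'\lambda]$. Passing from $v$ to $v^\circ$ thus changes $W(S_\theta)$ by at most $\Delta$, and changes $\hat Q(U)$ by at most $\Delta/m$.

Conditional on $i\in\mathcal C$, the votes of reference point $i$ are i.i.d. Bernoulli$(u_i^\circ)$. The expected number of points of $\mathcal C$ with $v_i\neq v_i^\circ$ is therefore at most $\mathbb E|\mathcal C|/(2\eta\sqrt K)$. Moreover, $|\mathcal C|/n$ converges in probability to a positive constant, and $\mathcal C$ is a uniform subset given its size. It follows that $\hat P(U)$ differs from its idealized version by at most $1/(\eta\sqrt K)+o(1)$ in expectation.

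Every candidate thus satisfies $\mathbb E|T-T^\circ|\le2/(\eta\sqrt K)+o(1)$, uniformly in the data. Averaging over $\zeta$, the tests $T\ge\zeta$ and $T^\circ\ge\zeta$ disagree with probability at most $\mathbb E|T-T^\circ|/\eta$.

The sample-size conditions hold with probability tending to one. When they hold and all tests agree, $|S\triangle S^\circ|\le\Delta$. The number of candidates depends only on $\eta$, so a union bound proves (b).

**Part (c).** We need two deterministic lemmas. In the first, $W$ is defined with $\alpha$ in place of $\alpha'$, and a *level set* means $\{j:v_j\ge\theta\}$ for some $\theta>0$.

**Lemma S5.** *Let $v\in[0,1]^m$ and $D>0$. Let $S$ be a level set, possibly empty, such that $W(S')<D$ for every strictly larger level set $S'$. Put $A=|S\cap H_1|$.*

- *If $\alpha A<D$, then $\sum_{H_1}v_j\le q^IM+ID$ for every integer $I\ge0$.*
- *If $\alpha A\ge D$, then $\sum_{H_1}v_j\le A+D\Lambda(M/A)$.*

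*Proof.* Lower the entries in $S\setminus H_1$ to the largest entry outside $S$, or to zero if there is none. This preserves $\sum_{H_1}v_j$ and makes $S\cap H_1$ a level set. Every larger level set still has $W<D$.

Let $F(s)$ be the sum of the $s$ largest entries, interpolated linearly and constant beyond $m$. It is concave, with $F(s)\le s$ and $\sum_{H_1}v_j\le F(M)$. Call the sizes of the level sets *knots*.

Put $G(s)=F(s)-F(qs)$, which equals $W$ at the knots. Between consecutive knots $F$ is linear, so $G$ is convex. After the last knot $G$ is nonincreasing. Thus, if $G<D$ at all knots from some knot onward, then $G<D$ everywhere from that knot onward.

If $\alpha A<D$, the knots $s\le A$ also have $G(s)\le\alpha s<D$. Then $G<D$ everywhere, and telescoping gives $F(M)\le q^IM+ID$.

Now suppose $\alpha A\ge D$. If no knot exceeds $A$, then $F(M)\le A$ and we are done. Otherwise let $s_1$ be the next knot, so that $G<D$ on $[s_1,\infty)$. If $s_1>A/q$, then $G$ is proportional to $s$ on $[A/q,s_1]$. In all cases, therefore, $G<D$ on $[A/q,\infty)$.

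Let $\ell$ be the line through $(A,A)$ and $(A/q,A+D)$. Its slope is $qD/(\alpha A)\le q$. We claim that $F\le\ell$ on $[A,A/q]$. This holds at both endpoints, which suffices if $s_1\ge A/q$. If $s_1<A/q$, then
$$F(s)\le qs+D\le\ell(s)\qquad\text{for }s\in[s_1,A/q],$$
and linearity of $F$ on $[A,s_1]$ completes the claim.

Finally, choose $I\ge0$ with $q^IM\in[A,A/q)$. Telescoping gives
$$F(M)\le\ell(q^IM)+ID=A+D\Lambda(M/A).\qquad\square$$

**Lemma S6.** *Let $o_g,\nu_g\ge0$ for $g\in\mathcal G$, with $\sum_go_g=1$, and let $\kappa'>0$. There is $U\subseteq\mathcal G$ with $\nu(U)\le\kappa'o(U)$ such that $a=o(U)$ satisfies*
$$\sum_gg\,o_g\le a+\frac{1-a}{\kappa'}\sum_gg\,\nu_g .$$

*Proof.* Discard the indices with $o_g=0$ and sort the rest by increasing $\nu_g/o_g$. Let $U$ be the longest initial segment with $\nu(U)\le\kappa'o(U)$. Put $x=\sum_g g\,o_g$. We may assume $x>a$.

Let $s$ be the ratio of the next index, and put $\ell(y)=\nu(U)+s(y-a)$. Adding that index violates the constraint, so $s>\kappa'$ and $\ell(1)\ge\kappa'$. Since $\ell(a)\ge0$, we obtain $\ell(x)\ge\kappa'(x-a)/(1-a)$. Finally,
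$$\sum_gg\,\nu_g-\ell(x)=\sum_g(g-\mathbb I_U(g))(\nu_g-s\,o_g)\ge0.\qquad\square$$

Now put $\hat\beta=M^{-1}\sum_{H_1}u_j$ and $\eta'=\eta m/M$. Consider the event on which $\hat\beta\ge\beta-\eta$, $\bar Z<\eta$, $M/m\in[\pi_1/2,2\pi_1]$, and both (S4) and the sample-size conditions hold. By Chebyshev's inequality and the preceding estimates, its probability is at least $1-1/(4K\eta^2)-o(1)$, uniformly in the offsets.

On this event, $\eta'\le2\eta/\gamma$. The rounding and (S1) give
$$\frac1M\sum_{H_1}v_j\ge\hat\beta-2\eta,\qquad\frac1M\sum_{H_0}u_j\le\kappa\hat\beta+(1+\kappa)\eta'. \tag{S5}$$
It remains to bound the fraction of outliers found on this event.

*Rule M.* Assume $\beta>\beta^*$, since otherwise there is nothing to prove. By (S5), every level set larger than the output has $W<Md$, where $d=\kappa\hat\beta+(\kappa+2)\eta'$.

Let $a$ be the fraction of outliers found, and let $\Lambda'$ denote $\Lambda$ at level $\alpha'$. Lemma S5 shows that either
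$$\hat\beta-2\eta\le(1-\alpha')^I+Id\quad\text{for all }I\ge0,$$
or
$$\alpha'a\ge d\quad\text{and}\quad\hat\beta-2\eta\le a+d\Lambda'(1/a).$$

Consider any sequence of such configurations with $\eta,\eta'\to0$, $\hat\beta\to\beta_1\ge\beta$ and $a\to a_1$. If the first alternative held infinitely often, then $\beta_1\le\beta^*$, a contradiction. Hence
$$a_1\ge\kappa\beta_1/\alpha,\qquad\beta_1\big(1-\kappa\Lambda(1/a_1)\big)\le a_1 .$$
Both inequalities remain true with $\beta$ in place of $\beta_1$. Thus $\psi(a_1)\ge\beta$, and Lemma S1 gives $a_1\ge\Psi_{\rm merge}(\beta)$. By compactness, $a\ge\Psi_{\rm merge}(\beta)-\varepsilon/2$ for all sufficiently small $\eta$.

*Rule L.* Assume $\rho<1$, since otherwise there is nothing to prove. Choose $\kappa'\in(\kappa,\alpha/q)$ so that, with $\rho'=\kappa/\kappa'$,
$$a_0:=\frac{\beta(1-\rho')}{1-\rho'\beta}\ge\Psi_{\rm link}(\beta)-\varepsilon/4 .$$
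Let $Mo_g$ and $M\nu_g$ count the test outliers and inliers with rounded vote $g$. Lemma S6 and (S5) give $U$ with
$$a=o(U)\ge a_0-O(\eta'),\qquad \nu(U)\le\kappa'a .$$
The implied constants here and below depend only on $\alpha,\alpha_0,\beta,\varepsilon$.

We have $(m/M)\hat Q(U)=a+\nu(U)$. For small $\pi_1$, (S4) gives $(m/M)\hat P(U)\le\nu(U)+O(\eta'+\pi_1)$. Therefore
$$\frac mM\big(\alpha'\hat Q(U)-\hat P(U)\big)\ge(\alpha-q\kappa')a_0-O(\eta'+\pi_1),$$
$$\frac mM\big(\hat Q(U)-\hat P(U)\big)\ge a_0-O(\eta'+\pi_1).$$
Both leading terms are positive. For small $\bar\gamma$ and $\eta$, some candidate $(U,g)$ with $gm/M\ge a_0-O(\eta'+\pi_1)$ therefore passes.

The selected candidate has a value of $g$ at least as large. By (S4), it reports at least $m(g-\eta)$ outliers. For small $\bar\gamma$ and $\eta$, this is a fraction at least $\Psi_{\rm link}(\beta)-\varepsilon/2$ of all outliers.

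For either rule, taking $K$ with $1/(4K\eta^2)\le\varepsilon/2$ proves (c). $\square$

### S1.4 Proof of Theorem 3

Choose $\beta<\beta_1<\beta_2<\rho$, and then $\kappa_1\in(0,\kappa)$ with $1+\beta_2/\kappa_1<1/\alpha$. Take $\pi_1$ small and put $t=\kappa_1\pi_1$.

Let $P_0$ and $P_1$ be distinct point masses. The learner gives inliers independent $\mathrm{Unif}[0,1]$ scores. Each analysis is independently *good* with probability $\beta_1$. Outlier scores are independent and uniform on $[1-t-\pi_1^2,1-t]$ in a good analysis, and on $[-1,0]$ otherwise.

For small $\pi_1$, the number $t'=t+\pi_1^2$ satisfies $t'<\alpha_0(\pi_1+(1-\pi_1)t')$. BH therefore finds every outlier in a good analysis, with probability tending to one. The single-split power is thus at least $\beta$.

Fix $K$ and suppose at most $\beta_2K$ analyses are good. Since $\varphi_k(p)\le1/p$, uniformly over the outliers,
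$$\bar e_j\le\beta_2/t+1+o_P(1).$$
For $\tau>0$, let $H$ consist of all outliers together with the inliers whose $K$ p-values all exceed $\tau$. By Lemma S2, at most $(K\tau+o_P(1))m$ test points lie outside $H$. Integrating the definition of $Z_k$ over the level sets of $\varphi_k(\cdot\vee\tau)$ gives
$$\sum_{j\in H\cap H_0}\varphi_k(p_j^{(k)})\le|H_0|+mZ_k/\tau .$$
Consequently,
$$\frac1m\sum_{j\in H}\bar e_j\le1+\beta_2/\kappa_1+o_P(1).$$

There is therefore $c>0$ such that, for every sufficiently small $\tau$, the right side of (2) is at most $1-c$ with probability tending to one. Then
$$c|S|\le|S\setminus H|\le(K\tau+o_P(1))m .$$
Since $\tau$ is arbitrary, $|S|=o_P(m)$ whenever at most $\beta_2K$ analyses are good. It follows that
$$\limsup_{n\to\infty}\mathrm{Power}\le\mathbb P\big(\mathrm{Bin}(K,\beta_1)>\beta_2K\big),$$
which tends to zero as $K\to\infty$. $\square$

## References

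- Bashari, M., Epstein, A., Romano, Y. and Sesia, M. (2023). Derandomized novelty detection with FDR control via conformal e-values. *NeurIPS*.
- Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.*
- Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023). False discovery rate control via data splitting. *JASA*.
- Goeman, J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.*
- Hennhöfer, O. and Preisach, C. (2026). Beyond validity: statistical power limits in the joint discovery process of conformal anomaly detection. arXiv:2603.23205.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
- Kim, B., Xu, C. and Barber, R. F. (2020). Predictive inference is free with the jackknife+-after-bootstrap. *NeurIPS*.
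- Lee, J., Popov, I. and Ren, Z. (2025). Full conformal novelty detection. arXiv:2501.02703.
- Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.
- Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.*
- Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electron. J. Statist.*
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *JRSS B*.
- Papamichalis, M., Ruane, R. and Papamichalis, T. (2026). Replicable conformal prediction. arXiv:2608.23638.
- Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *JRSS B*.
- Ren, Z., Wei, Y. and Candès, E. (2023). Derandomizing knockoffs. *JASA*.
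- Wang, R. (2025). The only admissible way of merging arbitrary e-values. *Biometrika*.
- Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B*.
- Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.
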